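# The Polar Local: The Price of Stability and of an Unknown Spectrum in Optimal Matrix Sign Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar Express is the fastest way to approximate the polar factor by composing odd polynomials of a given degree $d$. It must be told the condition number $\kappa$, and it sends some large singular values almost to zero, which destroys backward stability. The usual remedies add a constant fraction to its $\Theta(\log\kappa)$ iterations. We ask how many extra iterations are necessary, and we determine the order in every degree. The answer depends on $d$ modulo 4. Stability costs $\Theta(\log^*\kappa)$ iterations for $d=5,9,\dots$ and $\Theta(\log\log\kappa)$ for $d=3,7,\dots$. Using one list of coefficients for all $\kappa$ costs $\Theta(\sqrt{\log\kappa})$ iterations. Requiring both costs $\Theta(\sqrt{\log\kappa})$ in the first family of degrees and $\Theta(\sqrt{\log\kappa\,\log\log\kappa})$ in the second. The lower bounds hold because every nearly optimal method must track a particular chaotic polynomial. The matching method, Polar Local, steers the converged singular values along selected orbits of that polynomial.

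## 1 Introduction

The Muon optimizer (Jordan et al., 2024) has renewed interest in computing $\operatorname{polar}(M)=UV^\top$, where $M=U\Sigma V^\top$, from matrix products alone. An odd polynomial $p$ acts by $p(M)=Up(\Sigma)V^\top$. One therefore runs $X_t=p_t(X_{t-1})$ from $X_0=M$, with polynomials chosen to drive all singular values to 1.

### 1.1 The Polar Express method

Suppose the singular values lie in $[\ell,1]$, and put $\kappa=1/\ell$. Polar Express takes each $p_t$ to be the best uniform approximation to 1 on the current image of $[\ell,1]$. Amsel, Persson, Musco and Gower (2025, Theorem 3.1) prove that no composition of the same length and degree has smaller worst-case error.

### 1.2 Two compromises

**Cushioning.** The optimal polynomials oscillate almost down to zero, so a large singular value can become tiny and be damaged by rounding. Following Chen and Chow (2014), the implementation of Polar Express keeps every polynomial a fixed distance from zero at its dips. We will see that any fixed cushion costs $\Omega(\log\kappa)$ iterations.

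**Guessing $\ell$.** The coefficients depend on $\ell$, which is rarely known. Newton–Schulz needs no such parameter, but in degree 5 it takes about 2.30 times as many iterations as $\kappa\to\infty$.

Neither compromise has been shown to be necessary. What do stability and ignorance of $\ell$ really cost?

### 1.3 Contributions

The table gives the least possible number of iterations beyond those of exactly tuned, uncushioned Polar Express. Each entry has matching upper and lower bounds (Theorems 3.4 and 3.5).

| Requirement | $d\equiv1 \pmod 4$ | $d\equiv3\pmod 4$ |
|---|---|---|
| Stable, $\ell$ known | $\Theta(\log^*\kappa)$ | $\Theta(\log\log\kappa)$ |
| One schedule for all $\ell$ | $\Theta(\sqrt{\log\kappa})$ | $\Theta(\sqrt{\log\kappa})$ |
| Both | $\Theta(\sqrt{\log\kappa})$ | $\Theta(\sqrt{\log\kappa\,\log\log\kappa})$ |

Here $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most 1. In particular, a single stable schedule converges on every normalized full-rank matrix, with an iteration count within a factor $1+o(1)$ of the tuned optimum.

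**Notation.** Fix $d=2q+1\ge3$. Let $\mathcal P$ be the odd real polynomials of degree at most $d$, with $\|f\|=\max_{[0,1]}|f|$. Let $\mathcal C\subset\mathcal P$ consist of those that map $[0,1]$ into itself. Matrices are real with full column rank. Positive constants $c,C$ may change from line to line, and depend only on $d$ unless stated otherwise. For $L\ge2$, put
$$\varphi(L)=\begin{cases}1&q\text{ even},\\ \log_2L&q\text{ odd},\end{cases}\qquad \psi(L)=\begin{cases}\log^*L&q\text{ even},\\ \log_2L&q\text{ odd}.\end{cases}$$

## 2 Stability of Compositions of Polynomials

A *schedule* is a finite or infinite sequence $p_t\in\mathcal P$. Write $P_t=p_t\circ\dots\circ p_1$. Its *error* on $[\ell,1]$ at time $t$ is $\max_{[\ell,1]}|1-P_t|$. This is the worst value of $\|\operatorname{polar}(M)-X_t\|_2$ over matrices with $\sigma(M)\subset[\ell,1]$.

If the error is below 1 at some time, no earlier $P_t$ vanishes on $[\ell,1]$. After changing signs, we may assume that all of them are positive there. Set
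$$u_t=\max_{[\ell,1]}P_t,\qquad F_t=P_t/u_t .$$

**Definition 2.1.** The *stability constant* on $[\ell,1]$ is the supremum of $x/F_t(x)$ over $t\ge1$ and $x\in[\ell,1]$. A schedule is *$K$-stable* if this constant is at most $K$.

Thus no singular value ever shrinks by more than a factor $K$ relative to the top of the range. This is a cumulative form of a condition that Nakatsukasa and Higham (2012) impose on each step separately.

The constant measures how much a single rounding error can be amplified. Consider
$$\hat X_0=M,\qquad \hat X_t=p_t(\hat X_{t-1})+E_t,\qquad \mathrm{bw}_T=\min_{H\succeq0}\|M-\operatorname{polar}(\hat X_T)H\|_F. \tag{1}$$

**Proposition 2.2.** Let a schedule of length $T$ have stability constant $K$ on $[\ell,1]$, and allow errors $\|E_t\|_F\le\xi u_t$. As $\xi\to0$, every $M$ with $\sigma(M)\subset[\ell,1]$ has $\mathrm{bw}_T\le(3KT+o(1))\xi$. For some such $M$, a single nonzero $E_t$ gives $\mathrm{bw}_T\ge(K-o(1))\xi$.

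The proof is in Appendix F. Let $T^\star(\ell,\varepsilon)$ be the least length of a schedule with final error at most $\varepsilon$. This is the iteration count of Polar Express. Let $T_K(\ell,\varepsilon)$ be the least such length among $K$-stable schedules.

## 3 The Polar Local

### 3.1 Nearly optimal means nearly chaotic

As $\ell\to0$, the first Polar Express polynomial, scaled to have maximum 1, tends to the following polynomial.

**Lemma 3.1.** There are $g\in\mathcal C$ and $0=z_0<z_1<\dots<z_{q+1}=1$ such that $g(z_i)=0$ for even $i$, $g(z_i)=1$ for odd $i$, and
$$g'(x)=\lambda\prod_{i=1}^q(1-x^2/z_i^2),\qquad\lambda\ge3\sqrt3/2.$$
If $f\in\mathcal P$ maps $[z_1,1]$ into $[0,1]$, then $f(x)\le\lambda x$ on $[0,1]$, and
$$f(x)\le\lambda^{1-c\|f-g\|}\,x\qquad(0\le x\le z_1/2). \tag{2}$$

For $d=3$ we have $\lambda=3\sqrt3/2$, and for $d=5$ we have $\lambda\approx4.257$. From now on,
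$$N=\log_\lambda(1/\ell),\qquad r_*=\min(z_1/2,\,1/4).$$
For a given schedule, let $r_t=\min_{[\ell,1]}F_t$, and let $\tau$ be the first time at which $r_\tau>r_*$. The normalized step $f_t(x)=p_t(u_{t-1}x)/u_t$ maps $[r_{t-1},1]$ onto $[r_t,1]$. Put $e_t=\|f_t-g\|$.

**Proposition 3.2.** Uniformly in $\ell\le r_*$ and $0<\varepsilon\le1/2$,
$$T^\star(\ell,\varepsilon)=N+T^\star(r_*,\varepsilon)+O(1).$$
A schedule with error at most $\varepsilon$ at time $T$ satisfies
$$T\ge\tau\ge N+c\sum_{t\le\tau}e_t-C,\qquad T-T^\star(\ell,\varepsilon)\ge c\sum_{t\le\tau}e_t-C. \tag{3}$$

Both statements are proved in Appendix B. They say that every departure from $g$ is paid for in iterations.

**Remark (Why not a fixed cushion?).** Without a cushion, $F_1$ reaches 1 at a point $x\ge1/\lambda$ and then returns to $r_1\le\lambda\ell$. The stability constant of Polar Express is therefore at least $\kappa/\lambda^2$. On the other hand, a per-step guarantee $f_t(x)\ge\delta x$ forces $e_t\ge\delta z_2$. By (3), it costs at least $c\delta N-C$ iterations.

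### 3.2 Finding the polynomials for each block

A fast schedule must mostly apply approximations of $g$, and iterating $g$ spreads every interval over $[0,1]$. To protect the large singular values, we first *stop*: a few Newton–Schulz steps gather them into a tight cluster. We then *run* with polynomials close to $g$, while guiding the cluster along a chosen orbit.

The cluster widens during the run, but passing through the critical point $z_1$ squares its width. The critical orbit is $z_1\mapsto1\mapsto g(1)$, and this is where the degree matters.

- If $q$ is even, then $g(1)=1$. A tiny rescaling sends the cluster from near 1 back to $z_1$, so one stop of constant length supports an arbitrarily long run.
- If $q$ is odd, then $g(1)=0$. The same maneuver takes the cluster close to zero, which stability forbids. A stable run of length $L$ then needs a stop of length about $\log L$.

**Lemma 3.3.** There are constants $b\in(0,1)$, $A$ and $L_0$ with the following property. For every integer $L\ge L_0$ there is a *block* of $L$ polynomials in $\mathcal C$ whose partial compositions $G_t$ satisfy:

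- **(B1)** $G_L(x)\ge\min(S_Lx,b)$ on $[0,1]$, where $S_L=\lambda^{L-C\varphi(L)}\ge2^L$.
- **(B2)** $\max_{[b,1]}|G_t'|\le C2^{-t}\min_{[b,1]}G_t$.
- **(B3)** $G_t(x)\ge c\min(x,L^{-A})$ on $[0,1]$.
- **(B4)** $G_t(x)\ge b$ on $[b,1]$.

If (B4) is dropped, the statement holds for every $d$ with $\varphi$ replaced by 1.

Appendix C constructs the blocks.

### 3.3 The price of stability

**Theorem 3.4.** There is $K_0=K_0(d)$ such that, for every fixed $K\ge K_0$,
$$T_K(\ell,\varepsilon)-T^\star(\ell,\varepsilon)=\Theta(\psi(N))\qquad\text{as }\ell\to0,$$
uniformly in $0<\varepsilon\le1/2$. The implied constants depend only on $d$ and $K$.

### 3.4 No lower bound on the singular values

For an infinite schedule, let $T(\ell)$ be the first time from which its error on $[\ell,1]$ remains at most $1/2$. Define its *delay* by
$$R(N)=\sup_{0\le n\le N}\big(T(\lambda^{-n})-n\big).$$
By Proposition 3.2, this is its worst overhead over tuned Polar Express for $\ell\ge\lambda^{-N}$, up to $O(1)$. We call the schedule $K$-stable if it is $K$-stable on every interval $[\ell,1]$.

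**Theorem 3.5.**

(a) There is one infinite schedule such that, for every $\ell$ with $N\ge2$ and every $M$ with $\sigma(M)\subset[\ell,1]$,
$$\|\operatorname{polar}(M)-X_t\|_2\le2^{-(t-N-C\sqrt N)/2}\qquad\text{for all }t\ge N+C\sqrt N.$$
Every infinite schedule has $R(N)\ge c\sqrt N$ for all large $N$.

(b) There is a $K_0$-stable schedule with the same guarantee, with $\sqrt{N\varphi(N)}$ in place of $\sqrt N$. For every $K$, every $K$-stable schedule has $R(N)\ge c_K\sqrt{N\varphi(N)}$ for all large $N$.

The upper bounds in both theorems are proved in Appendix D, and the lower bounds in Appendix E.

### 3.5 Finite precision considerations

Proposition 2.2 is a first-order statement, and chaotic orbits amplify perturbations. Nevertheless, the overhead of Theorem 3.4 can be achieved with only $(1+\gamma)\log_2\kappa+O_\gamma(1)$ bits of accuracy per step.

**Theorem 3.6.** For every $\gamma>0$ and every $\ell$ with $N\ge2$, there is a schedule in $\mathcal C$ of length $T\le N+C_\gamma\psi(N)$ with the following property. If $\sigma(M)\subset[\ell,1]$ and $\|E_t\|_F\le\xi\le c_\gamma\ell^{1+\gamma}$ in (1), then
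$$\sigma(\hat X_T)\subset[b/4,1]\qquad\text{and}\qquad\mathrm{bw}_T\le C_\gamma T\xi .$$

The constants do not depend on the dimensions. The matrix $\hat X_T$ has bounded condition number, so Newton–Schulz can finish the computation. The proof is in Appendix F.

### 3.6 The algorithm

> **Algorithm 1: Polar Local**
>
> *Offline.* Concatenate blocks of lengths $L_1=L_0,L_2,L_3,\dots$.
>
> - If $\ell$ is known, take $L_{j+1}=\lfloor2^{L_j/A}\rfloor$. End as soon as $\prod_jS_{L_j}\ge1/\ell$, making the last block as short as this allows. Apply Newton–Schulz until $[b,1]$ is mapped into $[r_*,1]$, and then Polar Express for $[r_*,1]$.
> - If $\ell$ is unknown, take $L_{j+1}=L_j+\lceil\varphi(L_j)\rceil$. Rescale the steps so that $P_t(1)=1$ for every $t$.
>
> *Online.* Set $X_0=M$ and $X_t=p_t(X_{t-1})$.

The results are asymptotic in $\kappa$. We have not optimized the constants or run experiments, and we claim no gain for Muon's usual budget of five iterations.

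## References

- N. Amsel, D. Persson, C. Musco, R. M. Gower (2025). The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932; ICLR 2026.
- H. Araki, S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- J. Chen, E. Chow (2014). A stable scaling of Newton–Schulz for improving the sign function computation of a Hermitian matrix. Preprint ANL/MCS-P5059-0114.
- Z. Du, W. Su (2026). Polar Switch: Fast Muon orthogonalization with polynomial circuits. arXiv:2610.26742.
- E. Grishina, M. Smirnov, M. Rakhuba (2025). Accelerating Newton–Schulz iteration for orthogonalization via Chebyshev-type polynomials. arXiv:2506.10935.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- G. Kornowski, O. Shamir (2024). Open problem: Anytime convergence rate of gradient descent. COLT.
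- E. Lee, J.-W. Lee, J.-S. No, Y.-S. Kim (2022). Minimax approximation of sign function by composite polynomial for homomorphic comparison. *IEEE Trans. Dependable Secure Comput.* 19.
- J. Milnor (2006). *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press.
- Y. Nakatsukasa, N. J. Higham (2012). Backward stability of iterations for computing the polar decomposition. *SIAM J. Matrix Anal. Appl.* 33, 460–479.
- E. Ott, C. Grebogi, J. A. Yorke (1990). Controlling chaos. *Phys. Rev. Lett.* 64.
- K. Topollai, A. Choromanska (2026). Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047.
- S. Yang, Z. Wang, O. Balabanov, N. B. Erichson, M. W. Mahoney (2026). PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137.

## A Related Work

**Optimal compositions.** Greedy minimax schedules also appear in Chen and Chow (2014), Lee et al. (2022) and Grishina et al. (2025). The last of these maximizes the slope at zero subject to a tolerance, and $g$ is a limiting case of those polynomials. Du and Su (2026) reduce the arithmetic cost with high-degree circuits. We count iterations at a fixed degree, as Amsel et al. do.

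**Stability.** Nakatsukasa and Higham (2012) identified the shrinking of singular values as the source of instability. The cushions of Chen and Chow and of Amsel et al. control it one step at a time, at a cost linear in $N$. We know of no earlier sublinear bound on this cost, and no earlier lower bound.

**Unknown spectra.** PRISM (Yang et al., 2026) fits one coefficient to the current iterate. With its recommended quintic range, a small singular value grows by a factor of at most $2.95$ per step, so it needs at least $1.33N-O(1)$ steps. Theorem 3.5 achieves $N+O(\sqrt N)$ without inspecting the matrix. Topollai and Choromanska (2026) select among Polar Express schedules using spectral moments. Our lower bounds concern precomputed schedules and do not apply to such adaptive methods. Kornowski and Shamir (2024) pose an analogous anytime question for gradient descent.

**Dynamics.** Guiding a chaotic orbit by small perturbations is the idea of Ott, Grebogi and Yorke (1990). Expansion in a singular metric is classical for maps with finite critical orbits (Milnor, 2006, §19), as is the presence of superattracting cycles in nearby maps. We prove the versions we need.

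## B Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* The minimax approximation to 1 on $[\ell,1]$ from $\mathcal P$, with error $E$, takes the values $1-E,1+E,1-E,\dots$ at points $\ell=x_0<\dots<x_{q+1}=1$ (Amsel et al., 2025, Appendix C; Grishina et al., 2025, Proposition 3.2). Divide it by $1+E$. The resulting polynomials are bounded on $[1/2,1]$, so they and the points $x_i$ converge along a sequence $\ell\to0$.

The value at $x_0$ tends to 0. Hence the limit $g\in\mathcal C$ alternates between 0 and 1 at the limit points $z_i$, which must then be distinct. The $2q$ points $\pm z_1,\dots,\pm z_q$ are zeros of $g'$, which gives the product formula. In particular $g$ is concave on $[0,z_1]$, so $g(x)\le\lambda x$ there and $\lambda z_1\ge1$.

For $f$ as in the lemma, interpolation gives
$$g(x)-f(x)=\sum_{i=1}^{q+1}(g-f)(z_i)\,\frac{x}{z_i}\prod_{\substack{1\le j\le q+1\\ j\ne i}}\frac{x^2-z_j^2}{z_i^2-z_j^2}.$$
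On $[0,z_1]$, both $(g-f)(z_i)$ and the $i$th basis polynomial have weak sign $(-1)^{i-1}$. Thus $f\le g\le\lambda x$ there. On $[z_1,1]$ we have $f\le1\le\lambda x$.

On $[0,z_1/2]$ each basis polynomial has modulus at least $cx$. Therefore $f(x)\le\lambda x(1-c\|f-g\|)$, which implies (2). Taking $f=\frac{3\sqrt3}2(x-x^3)$ gives the bound on $\lambda$. ∎

Two kinds of steps will be used repeatedly. The first is $\nu(x)=(3x-x^3)/2\in\mathcal C$, which satisfies $\nu(x)\ge x$ and $1-\nu(x)^2\le(1-x^2)^2$ on $[0,1]$. The second is
$$g_\delta(x)=(1-\delta)g(x)+\delta x.$$
A *run* is a sequence $\beta_ig_{\delta_i}\in\mathcal C$, $1\le i\le n$, with $0<\delta_i\le0.1$ and $0.9\le\beta_i\le1$. Put
$$\Lambda=\sum_i(\delta_i+1-\beta_i),\qquad\Gamma=\sum_i2^{i-n}/\delta_i .$$
Fix $D\ge2$ such that $|f'|,|f''|\le D$ and $|f(x)-f'(0)x|\le Dx^3$ on $[0,1]$ for all $f\in\mathcal C$.

**Lemma B.1.** On $[0,1]$, the partial compositions $H_t$ of a run satisfy
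$$H_t(x)\ge\tfrac12\min\Big(x,\frac{\min_i\delta_i}{2D}\Big),\qquad H_n(x)\ge\tfrac12\min\Big(e^{-2\Lambda}\lambda^nx,\frac1{D\Gamma}\Big).$$

*Proof.* The step $f=\beta_ig_{\delta_i}$ has slope $s_i\ge\lambda\beta_i(1-\delta_i)\ge2$ at zero, and $f(x)\ge\delta_ix/2$. Therefore
$$\frac1{f(x)}-\frac1{s_ix}=\frac{s_ix-f(x)}{s_ixf(x)}\le\frac D{\delta_i}.$$
By induction,
$$\frac1{H_t(x)}\le\frac1{s_1\cdots s_tx}+D\sum_{i\le t}\frac{2^{i-t}}{\delta_i}.$$
Both claims follow, since $s_1\cdots s_n\ge e^{-2\Lambda}\lambda^n$. ∎

For a constant $\delta_0\le0.1$, the *plain run* has $\beta_i=1$ and $\delta_i=\delta_0/(n+1-i)^2$. Its $\Lambda$ and $\Gamma$ are bounded independently of $n$.

*Proof of Proposition 3.2.* A plain run of length $\lceil N\rceil$ maps $[\ell,1]$ into $[c,1]$. A bounded number of steps of $\nu$ then maps it into $[r_*,1]$. Hence
$$T^\star(\ell,\varepsilon)\le N+T^\star(r_*,\varepsilon)+C.$$

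Conversely, error at most $1/2$ gives $r_T\ge1/3$, so $\tau\le T$. For $t\le\tau$, Lemma 3.1 applies to $f_t$ and gives
$$r_t\le f_t(r_{t-1})\le\lambda^{1-ce_t}r_{t-1}.$$
Multiplying these inequalities yields the first part of (3). The image of $F_{\tau-1}$ contains $[r_*,1]$, so $T\ge\tau-1+T^\star(r_*,\varepsilon)$. The remaining claims follow. ∎

## C Proof of Lemma 3.3

Choose $z'\in(z_1,z_2)$ with $g(z')<z_1$, and put $\zeta=\min(z_1,1-z_1)/4$. Fix $\delta_0\le\min(\zeta,0.1)$ so small that the following hold for all $\delta\le\delta_0$:

- $g_\delta([z_1,z'])\supset[z_1,z']$.
- The maximum of $g_\delta$ on $[z_1/2,(z_1+z_2)/2]$ is attained in the interior.

Put $\mu=(1-\delta_0)/\max(z_1,1-z_q)>1$.

Each block is a stop followed by a run. The *stop* consists of $m$ steps of $\nu$, the last multiplied by a number $a\in[z_1,1]$. Its partial compositions are at least $z_1x$. On $[b,1]$, both $1-\nu^{\circ m}$ and $(\nu^{\circ m})'$ are at most
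$$\omega_m=(3/2)^m(1-b^2)^{2^m-1}\le C_b2^{-m}.$$

The runs below have $\Lambda,\Gamma\le C$ and $\min_i\delta_i\ge cL^{-A}$, with constants independent of $b$. We can therefore fix $b\le\min(z_1/4,\,1/(2D\Gamma))$ for all of them. Lemma B.1 then gives (B3), and also $G_L(x)\ge\min(c\lambda^{L-m}x,b)$. This is (B1) if $m=O(\varphi(L))$ and $L_0$ is large, because $\lambda>2$. It remains to specify the runs and check (B2) and (B4).

### C.1 Stable blocks for odd $q$

Choose $m=\lceil\log_2L\rceil+O(1)$ so that $\omega_m\le z_1(2D)^{-L}/2$. Use the plain run of length $n=L-m$. Pulling back through $[z_1,z']$ gives points $a_0,\dots,a_n\in[z_1,z']$ with $g_{\delta_i}(a_{i-1})=a_i$. Take $a=a_0$.

From the end of the stop onward, the image of $[b,1]$ stays within $D^L\omega_m\le z_1/2$ of this orbit, and $|G_t'|\le2^{-L}$ on $[b,1]$. Before that, $G_t\ge b$ and $|G_t'|\le\omega_t$ on $[b,1]$. This proves (B2) and (B4).

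### C.2 Blocks with a bounded stop, for every $q$

For $k\ge k_0$, where $k_0\ge6$ is a large constant, put
$$\delta(k)=\zeta D^{-k-1},\qquad h_k=g_{\delta(k)}.$$
Let $y_k$ be an interior maximizer of $h_k$ as above. Then $h_k'(y_k)=0$ and $v_k:=h_k(y_k)\ge1-\delta(k)$.

*Step 1: an orbit from near 1 to the critical point.* We find $a_k\in[z_q,1]$ with
$$h_k^{\circ k}(a_k)=y_k,\qquad\zeta D^{-k}\le1-a_k\le2\mu^{1-k}. \tag{4}$$
The orbit from $a_k$ to $y_k$ will stay at or above $m_k$, where $m_k=z_1/2$ for even $q$ and $m_k=z_1D^{-k}/2$ for odd $q$.

If $q$ is even, $h_k$ is convex and increasing on $[z_q,1]$ and fixes 1. Its image contains $[\delta_0,1]$, and
$$\mu(1-x)\le1-h_k(x)\le D(1-x).$$
Pull $y_k$ back $k$ times along this branch.

If $q$ is odd, use $[0,z_1]$ first. There $h_k$ is concave, $\mu x\le h_k(x)\le Dx$, and the image contains $[0,1-\delta_0]$. Pulling $y_k$ back $k-1$ times gives a point $y\in[z_1D^{1-k}/2,\,\mu^{1-k}]$. On $[z_q,1]$ the polynomial $g$ is concave, so
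$$(1-x)/2\le h_k(x)\le\delta(k)+D(1-x).$$
Also $h_k(z_q)>y$ and $h_k(1)=\delta(k)\le y/2$. Thus $y$ has a preimage $a_k\in[z_q,1]$, and it satisfies (4). In both cases $\mu\le D$.

*Step 2: loops.* A *$k$-loop* consists of $k+1$ steps of $h_k$, so it carries $a_k$ to $v_k$. If the next loop has index $k'$, where $|k'-k|\le1$, multiply the last step by $\beta=a_{k'}/v_k$. By (4),
$$1-2\mu^{1-k'}\le\beta\le1.$$

Let $V_k$ be the set of points of $[0,1]$ within $D^{-4k}$ of $a_k$. For $k$ steps, these points stay within $D^{-3k}$ of the orbit of $a_k$. At the last step, $h_k'(y_k)=0$ and $|h_k''|\le D$. Hence the derivative of the whole loop on $V_k$ has modulus at most
$$D^k\cdot D\cdot D^{-3k}\le D^{-4}2^{-k-1}.$$
So the loop maps $V_k$ into $V_{k'}$, and all values along the way are at least $m_k/2$.

Consider a run of loops that starts with index $k_0$. By induction, if a $k$-loop begins after $t$ steps, then $|H_t'|\le D^{4(k_0-k)}2^{-t}$ on $V_{k_0}$. For $0\le i\le k+1$ it follows that
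$$|H_{t+i}'|\le CD^{-3k}2^{-t}\le Cm_k2^{-t-i},\qquad H_{t+i}\ge m_k/2\qquad\text{on }V_{k_0}. \tag{5}$$

*Step 3: the block.* Take $a=a_{k_0}$. Choose a constant $m_0$ with $\omega_m\le D^{-4k_0}$ for all $m\ge m_0$, so that such a stop maps $[b,1]$ into $V_{k_0}$. With $k_1=\lceil\log_\mu L\rceil$, use the loop indices
$$k_0,\ k_0+1,\ \dots,\ k_1,\ k_1,\ \dots,\ k_1,\ \dots,\ k_0+1,\ k_0 ,$$
with as many copies of $k_1$ as fit into $L-m_0$ steps. This leaves $r\le k_1$ steps. If $r\le k_0$, add them to the stop. Otherwise repeat the loop of index $r-1$ on the way up. The block has length $L$, and $m=O(1)$.

A $k$-loop contributes $O((k+1)\mu^{-k})$ to $\Lambda$, so $\Lambda\le C+CL\mu^{-k_1}\le C$. A step in a $k$-loop is followed by loops of all indices $k_0,\dots,k-1$, hence by at least $(k^2-k_0^2)/2$ steps. Therefore
$$\Gamma\le C\sum_{j\ge0}2^{-j}D^{\sqrt{2j}}\le C.$$
Also $\delta(k_1)\ge cL^{-A}$ for $A\ge\log_\mu D$.

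Finally, (5) and the bound $\omega_t$ for the stop give (B2). For even $q$ we have $m_k/2=z_1/4\ge b$, which gives (B4). ∎

## D Upper Bounds in Theorems 3.4 and 3.5

Concatenate blocks of lengths $L_1=L_0,L_2,\dots$, enlarging the constant $L_0$ as needed. Let $Z_t$ denote the partial compositions, and put
$$t_j=\sum_{i\le j}L_i,\qquad\Pi_j=\prod_{i\le j}S_{L_i}.$$
By (B1),
$$Z_{t_j}(x)\ge\min(\Pi_jx,b),\qquad t_j=\log_\lambda\Pi_j+C\sum_{i\le j}\varphi(L_i). \tag{6}$$

**Lemma D.1.** If $L_{j+1}^A\le2^{L_j}$ for every $j$, then $x/K_0\le Z_t(x)\le1$ for all $t$ and all $x\in[0,1]$, where $K_0$ is a constant.

*Proof.* In the first block, use (B3). Now consider block $j+1$. If $Z_{t_j}(x)\ge b$, use (B4). Otherwise (6) gives $Z_{t_j}(x)\ge x$ and
$$x<1/\Pi_j\le2^{-L_j}\le L_{j+1}^{-A}.$$
Then (B3) gives $Z_t(x)\ge cx$ throughout the block. ∎

Both length rules of Algorithm 1 meet this hypothesis. We also take $K_0\ge\max(1/b,1/r_*)$.

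**Known $\ell$.** Let $j$ be the number of blocks. Since $S_L/S_{L-1}\le\lambda$, minimality of the last block gives $\lambda^N\le\Pi_j\le C\lambda^N$. Thus every $L_i$ is at most $CN$. Apart from the shortened last block, the lengths satisfy $L_{i+1}\ge L_i^2$ and $L_{i+2}\ge2^{L_i}$. Hence $j=O(\log^*N)$ and $\sum_i\log_2L_i=O(\log N)$. By (6),
$$t_j\le N+C\psi(N),\qquad Z_{t_j}(x)\ge\min(\lambda^Nx,b). \tag{7}$$

The rest of the algorithm takes $T^\star(r_*,\varepsilon)+O(1)$ steps. During the Newton–Schulz steps all values lie in $[b,1]$. Polar Express never decreases the ratio of the endpoints of its interval, because linear maps are among the competitors at each step. So the whole schedule is $K_0$-stable. Proposition 3.2 now gives the upper bound of Theorem 3.4.

**Unknown $\ell$.** Let $j$ be the first index with $\Pi_j\ge\lambda^N$. Since $2^{t_{j-1}}\le\lambda^N$ and consecutive lengths differ by a factor of at most 2, we have $t_j\le CN$. The length rule gives
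$$L_j^2-L_1^2\le2\lceil\varphi(L_j)\rceil t_j,\qquad\sum_{i<j}\varphi(L_i)\le L_j .$$
Applying (6) at index $j-1$, we obtain
$$t_j\le N+CL_j\le N+C\sqrt{N\varphi(N)}.$$

At time $t_j$ and at every later block boundary, the image of $[\ell,1]$ lies in $[b,1]$. By (B2), each later block multiplies its diameter by at most $C2^{-L_i}\le2^{-L_i/2}$. Applying (B2) once more within the current block gives
$$\Big|1-\frac{Z_t(x)}{Z_t(1)}\Big|\le C2^{-(t-t_j)/2}\qquad(x\in[\ell,1],\ t\ge t_j).$$
The polynomials $P_t=Z_t/Z_t(1)$ come from a schedule in $\mathcal P$, and rescaling does not affect stability. This proves the upper bound in (b). For (a), repeat the argument using the blocks without (B4), with $\varphi$ replaced by 1. ∎

## E Lower Bounds in Theorems 3.4 and 3.5

We begin with three facts about maps close to $g$.

**Lemma E.1 (Expansion).** There are $\alpha\in(0,1)$ and $\theta>1$ such that $\rho(x)=(x(1-x))^{-\alpha}$ satisfies
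$$|g'(x)|\,\rho(g(x))\ge\theta\rho(x)\qquad\text{whenever }x,\,g(x)\in(0,1).$$

*Proof.* The simply connected domain $\Omega=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ contains no critical value of $g$. Each inverse branch $(0,1)\to(z_i,z_{i+1})$ therefore extends holomorphically to $\Omega$. The extension sends nonreal points to nonreal points, so it maps $\Omega$ into a proper subset of $\Omega$. The hyperbolic density of $\Omega$ on $(0,1)$ is proportional to $1/(x(1-x))$. The Schwarz–Pick lemma gives
$$h(x):=\frac{|g'(x)|\,x(1-x)}{g(x)(1-g(x))}>1.$$

We must bound $|g'|^{1-\alpha}h^\alpha$ from below. There are three regions.

- Near $z_i$, for $1\le i\le q$, it is at least $c|x-z_i|^{-1/2}\ge2$, uniformly in $\alpha\in[3/4,1]$.
- Near 0 and 1, we have $|g'|\ge1+c$. Indeed, monotonicity of $|g'|$ on the end branches gives $g'(0)\ge1/z_1$ and $|g'(1)|\ge1/(1-z_q)$. So any $\alpha<1$ works there.
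- On the remaining compact set, $h\ge1+c$ and $|g'|\ge c$. So any $\alpha$ close enough to 1 works. ∎

Write $|I|_\rho=\int_I\rho$. Intervals $I\subset[0,1]$ satisfy $|I|\le|I|_\rho\le C|I|^{1-\alpha}$.

**Lemma E.2 (Spreading).** There are $n_0$ and $\eta\in(0,1)$ with the following property. If $n\ge n_0$ and $f_1,\dots,f_n\in\mathcal P$ are within $\eta$ of $g$, then $f_n\circ\dots\circ f_1([1/2,3/4])$ contains $[1/5,4/5]$ and the points $z_1,\dots,z_q$.

*Proof.* The monotonicity intervals of $g^{\circ n}$ tile $[0,1]$, and each is mapped onto $[0,1]$. By Lemma E.1, their lengths are at most $C\theta^{-n}$. Hence $g^{\circ n}([1/2,3/4])=[0,1]$ for all $n\ge n_0$.

Let $J\subset(0,1)$ be a compact interval containing $[1/5,4/5]$ and $z_1,\dots,z_q$. By continuity, for small $\eta$ the perturbed image contains $J$ whenever $n_0\le n<2n_0$. Since $J\supset[1/2,3/4]$, the claim for larger $n$ follows by concatenation. ∎

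**Lemma E.3 (Holding is expensive for odd $q$).** Let $q$ be odd and $0<\beta\le1/2$. Let $I_0,\dots,I_n\subset(0,1]$ be compact intervals with $I_s=f_s(I_{s-1})$, where $f_s\in\mathcal P$. Suppose that $|I_0|\ge1/2$, that $\max I_s\ge2\beta$ for all $s$, and that the last $L$ intervals lie in $[\beta,1]$. Then
$$\sum_s\|f_s-g\|\ge c_\beta\log L-C_\beta .$$

*Proof.* Constants in this proof may depend on $\beta$. Since $g(1)=0$, there are $a\in(0,\beta)$ and $\eta'>0$ such that $\|f-g\|\le\eta'$ implies $f<\beta$ on $[1-a,1]$. After shrinking $\eta'$, Lemma E.1 and uniform continuity also give
$$|f'(x)|\,\rho(f(x))\ge\sqrt\theta\,\rho(x)\qquad\text{whenever }x,\,f(x)\in[a,1-a]. \tag{8}$$
Put $y_s=\log\big(|[0,1]|_\rho/|I_s|_\rho\big)\ge0$, so that $y_0\le C$.

*Step 1: no step contracts too much.* Interpolate $f_s-\max I_s$ at $d+1$ equally spaced points of $I_{s-1}$, and evaluate at 0. This gives $2\beta\le C|I_{s-1}|^{-d}|I_s|$. Hence
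$$1+y_s\le C(1+y_{s-1}). \tag{9}$$

*Step 2: steps near $g$ expand.* Call $s\in\{1,\dots,n\}$ *good* if $s<n$ and both $f_s$ and $f_{s+1}$ are within $\eta'$ of $g$. Suppose that $s$ is good and that $I_{s-1},I_s,I_{s+1}\subset[\beta,1]$. Then $I_{s-1}$ and $I_s$ avoid $[1-a,1]$. By (8), $f_s$ is monotone on $I_{s-1}$, and
$$y_s\le y_{s-1}-\tfrac12\log\theta. \tag{10}$$
For good $s$, the three inclusions hold automatically once $y_{s-1}$ exceeds a constant, because all three intervals then have length at most $\beta$. Together with (9), this shows that every good $s$ satisfies $y_s\le\max(y_{s-1},C)$.

*Step 3: counting.* Let $m$ be the number of indices that are not good. Steps 1 and 2 give $y_s\le C^{m+1}$ for every $s$. The last $L$ intervals supply $L-2$ consecutive indices at which the three inclusions hold. The good ones among them form at most $m+1$ stretches. By (10), each stretch has length at most $2C^{m+1}/\log\theta$. Therefore $m\ge c\log L-C$. At least $(m-1)/2$ of the maps are farther than $\eta'$ from $g$, which proves the lemma. ∎

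Now take a schedule that reaches error $1/2$ on $[\ell,1]$, with the notation of Section 3.1. By (3), there is an integer $N'=N-O(1)$ with $N'\le\min(\tau,N-1)$. For $t\le N'$, put $\ell_t=\lambda^{-t}/2\ge\ell$. Lemma 3.1 gives $F_t(x)\le\lambda^tx\le1/2$ on $[\ell,\ell_t]$. The maximum value 1 is therefore attained in $[\ell_t,1]$, and
$$F_t([\ell_t,1])\supset[1/2,1]\qquad(t\le N'). \tag{11}$$

**Theorem 3.4 for odd $q$.** If the schedule is $K$-stable, the intervals $I_s=F_s([1/2,1])$ lie in $[1/(2K),1]$. Apply Lemma E.3 with $\beta=1/(4K)$ and $L=n=N'$. It gives $\sum_{t\le\tau}e_t\ge c_K\log N-C_K$, and (3) completes the proof.

**Theorem 3.4 for even $q$.** Here $q\ge2$, so Lemma E.2 covers the point $z_2$. For $t\ge0$, put
$$t^+=t+n_0+\lceil2K\lambda^t\rceil.$$
We claim that $\sum_{t<s\le t^+}e_s\ge\eta$ whenever $t^+\le N'$.

This is clear if some term exceeds $\eta$. Otherwise, let $t+n_0<s\le t^+$. By (11) and Lemma E.2, there is $x\ge\ell_t$ with $F_{s-1}(x)=z_2$. Since $g(z_2)=0$, stability gives
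$$e_s\ge f_s(z_2)=F_s(x)\ge\ell_t/K.$$
These terms sum to at least 1, which proves the claim.

For $t\ge C_K$ we have $t^+\le2^{2^t}$. Iterating $t\mapsto t^+$ therefore produces at least $\frac12\log^*N-C_K$ disjoint windows below $N'$. Now apply (3). ∎

**Theorem 3.5.** Fix a large $N$ and assume that $R(N)$ is finite. Put $W=\lceil R(N)\rceil+n_0+1$. Since $\tau\le N+R(N)$, (3) gives
$$\sum_{s\le N'}e_s\le CW. \tag{12}$$
For $t\le N'$ we have $\ell_t\ge\lambda^{-t-1}$. So the error on $[\ell_t,1]$ is at most $1/2$ at every time $s\ge t+W$, and
$$\min_{[\ell_t,1]}F_s\ge\tfrac13\max_{[\ell_t,1]}F_s\qquad(s\ge t+W). \tag{13}$$

Suppose that $e_s\le\eta$ throughout a window $t<s\le t+W\le N'$. By (11) and Lemma E.2, $F_{t+W}([\ell_t,1])$ contains $[1/5,4/5]$, contradicting (13). Thus $\eta\lfloor N'/W\rfloor\le CW$, and $W\ge c\sqrt N$. This proves (a), and also (b) for even $q$.

Finally, let $q$ be odd and let the schedule be $K$-stable. For $t+2W\le N'$, consider
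$$I_s=F_{t+s}([\ell_t,1]),\qquad0\le s\le2W.$$
Each $I_s$ contains $F_{t+s}(1)\ge1/K$. By (11) and (13), Lemma E.3 applies with $\beta=1/(3K)$ and $L=W$. Summing over disjoint windows and using (12), we get
$$\lfloor N'/(2W)\rfloor\,(c_K\log W-C_K)\le CW.$$
Since $W\ge c\sqrt N$, it follows that $W\ge c_K\sqrt{N\log N}$. ∎

## F Finite Precision Considerations

Write $|X|=(X^\top X)^{1/2}$. We use the inequality $\||X|-|Y|\|_F\le\sqrt2\,\|X-Y\|_F$ of Araki and Yamagami (1981).

**Lemma F.1.** In (1), suppose that each $\hat X_t$ has full rank and that each $p_t$ is positive on $\sigma(\hat X_{t-1})$. Then
$$\mathrm{bw}_T\le3\sum_{t=1}^T\|E_t\|_F\,\sup_{v\ne0}\frac{\|Mv\|_2}{\|\hat X_tv\|_2}.$$

*Proof.* Let $\hat X_t=U_tH_t$ be the polar decomposition, and put $Y_t=p_t(\hat X_{t-1})$. By positivity, $Y_t=U_{t-1}|Y_t|$. Hence
$$(U_t-U_{t-1})H_t=E_t+U_{t-1}(|Y_t|-H_t),$$
and this matrix has Frobenius norm at most $(1+\sqrt2)\|E_t\|_F$. Now write
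$$M-U_TH_0=\sum_t(U_{t-1}-U_t)H_t\cdot H_t^{-1}H_0 .$$
The norm $\|H_t^{-1}H_0\|_2=\|H_0H_t^{-1}\|_2$ is the stated supremum. ∎

*Proof of Proposition 2.2.* For small $\xi$, the hypotheses of Lemma F.1 hold and the supremum is at most $K/u_t+o(1)$. This gives the upper bound.

For the lower bound, choose $t,x$ with $x/F_t(x)=K$, and choose $x^*$ with $F_t(x^*)=1$. Take $M=\operatorname{diag}(1,x^*,x,x)$. Let $E_t$ be skew-symmetric, supported on the last $2\times2$ block, with Frobenius norm $\xi u_t$. That block of $\hat X_t$ is a multiple of a rotation through an angle $\vartheta$, where
$$\tan\vartheta=\frac{\xi}{\sqrt2\,F_t(x)}.$$
For small $\xi$, the later steps preserve the polar factor. The skew-symmetric part of $\operatorname{polar}(\hat X_T)^\top M$ then has Frobenius norm $\sqrt2\,x\sin\vartheta=(K-o(1))\xi$. This is a lower bound on $\mathrm{bw}_T$. ∎

*Proof of Theorem 3.6.* We may assume that $\ell\le b/4$. Choose $D_1\ge2$ such that $X\mapsto f(X)$ is $(D_1-1)$-Lipschitz in the Frobenius norm on $\{\|X\|_2\le2\}$, for every $f\in\mathcal C$. Expanding into monomials shows that $D_1$ depends only on $d$.

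Let $B=\lceil(2/\gamma)\log_\lambda D_1\rceil$. Apply (7) with $N/B+2$ in place of $N$. This gives a schedule of length $n\le N/B+C\psi(N)$ with
$$Z_t(x)\ge x/K_0,\qquad Z_n(x)\ge\min(4\ell^{-1/B}x,\,b).$$
Since $n\le2N/B+C_\gamma$, we have $D_1^n\le C_\gamma\ell^{-\gamma}$. Halve the last polynomial, and make $B$ passes through the resulting schedule. The total length is at most $N+C_\gamma\psi(N)$.

Suppose a pass starts from a matrix $Y$ with $\sigma(Y)\subset[\ell,1]$. Its exact iterates $Y_t$ satisfy $\|Y_t\|_2\le1$ and $\|Y_tv\|_2\ge\|Yv\|_2/(2K_0)$. Its exact output has singular values in
$$\big[\min(2\ell^{-1/B}\sigma_{\min}(Y),\,b/2),\ 1/2\big].$$
By induction, the computed iterate after $t$ steps of the pass is within $D_1^t\xi$ of $Y_t$. For small $c_\gamma$, this is at most $\ell/(4K_0)$. Three consequences follow.

1. By Weyl's inequality, each polynomial is positive on the singular values of its computed input.
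2. Every computed iterate $\hat X$ of the pass satisfies $\|\hat Xv\|_2\ge\|Yv\|_2/(4K_0)$.
3. The computed output has singular values in $[\min(\ell^{-1/B}\sigma_{\min}(Y),\,b/4),\,1]\subset[\ell,1]$.

After $B$ passes, the singular values lie in $[b/4,1]$. Throughout the computation, $\|Mv\|_2\le(4K_0)^B\|\hat X_tv\|_2$. Lemma F.1 now gives $\mathrm{bw}_T\le3(4K_0)^BT\xi$. ∎
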